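\documentclass{scrartcl}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\OFF}{\textsc{Off}\xspace}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Conn}{\mathcal{E}}
\newcommand{\Enc}{\mathrm{Enc}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Optimizing Reconfigurable Optical Datacenters: The Cost of Assigning Links to Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reconfigurable datacenter network connects $n$ racks through $b$ optical
circuit switches, each of which realizes one matching. The usual abstraction,
online $b$-matching, only bounds the number of links at each rack. Its
randomized competitive ratio against an optimum with $a \le b$ switches is
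logarithmic in $\kappa = b/(b-a+1)$.

We study the same trade-off when every link has to be placed on a particular
switch, and moving it to another one is a reconfiguration. In our model, links
are unidirectional, two racks may have parallel connections, and an unserved
request costs at most one reconfiguration. We show that the dependence on
$\kappa$ becomes linear. Every randomized algorithm has ratio $\Omega(\kappa)$
once $n$ exceeds a fixed polynomial in~$\kappa$; this bound uses parallel
connections. Conversely, for $b-a \ge \log n$ we give an
$O(\kappa \log^5 (nb))$-competitive randomized algorithm.

The algorithm rests on a deterministic method for maintaining a
$(\Delta+h)$-edge-coloring of a dynamic bipartite multigraph of maximum
degree~$\Delta$. For $\log n \le h \le \Delta$, we also deduce that the optimal
amortized number of calls routed or rerouted per update in a three-stage Clos
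network with $h$ spare middle switches is $\min\{n, \Delta/h\}$, up to a factor
$O(\log^4 (n\Delta))$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Optical circuit switches let a datacenter adapt its topology to its traffic.
Racks that communicate heavily can be given direct links, and the links can be
withdrawn when the demand moves elsewhere. Every such change interrupts
service, so an operator has to decide online which changes are worth making.

Bienkowski, Fuchssteiner and Schmid~\cite{BFS} modeled a network with $b$
switches as an online $b$-matching problem. They proved that, against an
optimum with $a \le b$ switches, the randomized competitive ratio grows only
logarithmically in
\[
    \kappa = \frac{b}{b-a+1}.
\]
The deterministic ratio is at least linear in $\kappa$, as it is for
paging~\cite{ST}.

A $b$-matching, however, does not say which switch carries which link. If the
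sender of a new link is idle only on one switch and its receiver only on
another, then existing links have to be moved. Sadeh and Kaplan~\cite{SK24}
showed that this makes the problem harder when $a=b$. For $a<b$, their results
leave open whether the dependence on $\kappa$ is logarithmic or polynomial.

This paper answers that question for networks that allow parallel links, as
deployed optical fabrics do~\cite{Jupiter}. With at least $\log n$ spare
switches and sufficiently many racks, the ratio is $\kappa$ up to factors
polylogarithmic in the size of the network.

\subsection{The model}

\paragraph{Input.}

There are $n \ge 2$ racks, $b$ switches, and a finite set $\Conn$ of
\emph{connections}. A connection has a sending rack and a receiving rack, and
needs the capacity of one optical link. Connections with the same sender and
the same receiver are \emph{parallel}. They may represent, for example,
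different pairs of servers in the same two racks. The input is a sequence of
requests, each naming one connection.

\paragraph{Output and objective.}

An algorithm maintains a \emph{configuration}, initially empty, which places
some of the connections on switches, each on at most one. On any one switch, a
rack may be the sender of at most one connection and the receiver of at most
one. We treat a configuration as a set of pairs (connection, switch). The goal
is to minimize the total cost.

\paragraph{Costs.}

A request to a connection that is on some switch is free, as in~\cite{BFMS} and
in the analysis of~\cite{BFS}. Any other request to a connection $e$ is a
\emph{miss}: it uses the fixed network and costs~$\ell_e$. After each request,
the algorithm may add pairs to its configuration and remove pairs from it, at
cost $\alpha$ per pair. Throughout, we assume $0 < \ell_e \le \alpha$.

\paragraph{Online algorithms.}

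In the \emph{$(b,a)$-switching problem}, an online algorithm \ALG with $b$
switches is compared to an optimal offline algorithm \OPT with $a$ switches,
where $1 \le a \le b$. We call \ALG \emph{$R$-competitive} if
\[
    \E[\ALG(\sigma)] \le R \cdot \OPT(\sigma) + C
\]
for every request sequence $\sigma$ chosen independently of its random bits.
The constant $C$ may depend on the network but not on~$\sigma$. We write
$\log$ for the binary logarithm.

\subsection{Our contributions}

We prove that every randomized algorithm for the $(b,a)$-switching problem has
competitive ratio $\Omega(\min\{\kappa, n^c\})$ for an absolute constant $c>0$,
provided that racks may have $a/2$ parallel connections
(Theorem~\ref{thm:lower}). To our knowledge, the best previous randomized lower
bound for $a<b$ was the $\Omega(\log \kappa)$ inherited from paging.

For $b-a \ge \log n$, we give a randomized algorithm with ratio
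$O(\kappa \log^5(nb))$ (Corollary~\ref{cor:upper}). It works with or without
parallel connections, and it improves the known dependence on $\kappa$ even
without them. Among earlier bounds that are polylogarithmic in $n$, this
dependence was $\kappa^6$ in~\cite{SK24}. Other known coloring algorithms
reduce it to $\kappa^4$~\cite{BD}, or to $\kappa^2$ when
$b-a = \Omega(\sqrt{b} \log n)$~\cite{DHZ}.

For example, take $\sqrt b$ spare switches, parallel connections, and a number
of racks that is a sufficiently large polynomial in~$b$. The $b$-matching
abstraction has ratio $\Theta(\log b)$, whereas the switching problem has ratio
$\sqrt b$ up to polylogarithmic factors.

The main ingredient of the upper bound is a deterministic algorithm that
maintains a $(\Delta+h)$-edge-coloring of a bipartite multigraph with maximum
degree $\Delta$. For $\log n \le h \le \Delta$, it recolors
$O((\Delta/h) \log^4(n\Delta))$ edges per update, amortized
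(Theorem~\ref{thm:coloring}). We show that $\Omega(\min\{n,\Delta/h\})$ are
needed even offline (Theorem~\ref{thm:clos}). In this range of $h$, the two
bounds determine the amortized cost of rearranging a Clos network up to
polylogarithmic factors.

Our algorithm lets the two ends of a new edge disagree about its color, and
removes the disagreement one bit at a time. Repairing one bit does not create
work for the other bits, so the costs of the bits add up instead of
multiplying. Our lower bound stores Boolean variables in long paths of parallel
links and presents clauses to them. The clauses are built from probabilistically
checkable proofs so that one assignment satisfies all of them, while an online
algorithm has to keep changing its own.

\subsection{Organization}

The algorithm and the lower bound on the competitive ratio are in
\S\ref{sec:algorithm}. We turn to Clos networks in \S\ref{sec:clos}. Earlier
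work and the sources of our techniques are discussed in \S\ref{sec:relwork},
and open problems in \S\ref{sec:conclusion}.

\section{Algorithm and Analysis}\label{sec:algorithm}

We split every rack into two \emph{nodes}, a sender and a receiver. The
connections then form a bipartite multigraph with $n$ nodes on each side. A
configuration is a proper edge coloring of a subgraph, with the switches as
colors. We will use K\H{o}nig's theorem: a bipartite multigraph of maximum
degree $\Delta$ has a proper edge coloring with $\Delta$ colors.

In the \emph{$(\Delta,h)$-coloring problem}, a bipartite multigraph on these
$2n$ nodes starts empty and undergoes \emph{updates}. An update inserts or
deletes one edge, and the degrees never exceed~$\Delta$. An edge that is
deleted and inserted again counts as a new edge. After each update, an
algorithm must output a proper edge coloring with $\Delta+h$ colors. The
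\emph{recourse} of an update is the number of edges that are new or have
changed their color. The algorithm has \emph{amortized recourse} $\rho$ if, for
every $t$, the first $t$ updates have total recourse at most $\rho t$.

We first reduce the switching problem to paging and coloring. We then solve the
coloring problem, and finally prove the lower bound.

\subsection{Reduction to edge coloring}

The reduction combines those of \cite{BFS} and \cite{SK24}; we include a proof
for completeness. All online paging algorithms below fetch a page only when it
is requested.

\begin{theorem}\label{thm:reduction}
Let $a \le \Delta \le b$. Suppose that a deterministic algorithm solves the
$(\Delta, b-\Delta)$-coloring problem with amortized recourse $\rho \ge 1$, and
that a paging algorithm with cache size $\Delta$ is $R$-competitive against an
optimum with cache size~$a$. Then the $(b,a)$-switching problem has an
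$O(\rho R)$-competitive algorithm. It is deterministic if the paging algorithm
is.
\end{theorem}

\begin{proof}
Divide the requests to each connection $e$ into consecutive groups of
$\lceil \alpha/\ell_e \rceil$, and call the last request of each complete group
\emph{special}. Every node $v$ runs the paging algorithm on the sequence $I_v$
of special requests to connections incident to~$v$. Let $G$ consist of the
connections that are cached at both of their endpoints. Its degrees are at
most~$\Delta$. After each special request, \ALG passes the changes of $G$ to
the coloring algorithm, deletions first, and adopts the resulting coloring as
its configuration. Let $F$ be the total number of page faults.

\paragraph{Bounding the cost of \ALG.}

A connection enters $G$ only at a fault, so there are at most $2F$ updates.
Each unit of recourse adds one pair to the configuration, and only pairs that
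were added can be removed. Reconfigurations therefore cost at most
$4 \rho \alpha F$.

If \ALG misses a request to $e$, then $e$ stays outside $G$ until the next
special request to $e$, which causes a fault. The misses of one group cost at
most $\alpha + \ell_e \le 2\alpha$, and each connection has at most one
incomplete group. All misses together thus cost at most $2\alpha(F + |\Conn|)$.

\paragraph{Bounding the number of faults.}

If \OPT misses a special request to $e$, then it either missed the whole group
or removed $e$ during the group. Either event costs at least~$\alpha$. Hence
\OPT misses at most $\OPT(\sigma)/\alpha$ special requests. It also adds at
most $\OPT(\sigma)/\alpha$ pairs.

An offline cache of size $a$ at node $v$ can hold the connections that \OPT has
at~$v$. It serves a special request missed by \OPT with at most two fetches,
one for the request and one to restore the cache. As every connection has two
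endpoints, the optimal paging costs of the sequences $I_v$ sum to at most
$6 \cdot \OPT(\sigma)/\alpha$. So $\E[F]$ is at most
$6R \cdot \OPT(\sigma)/\alpha$ plus a constant, and \ALG is
$36\rho R$-competitive.
\end{proof}

If only degree bounds are imposed, then $G$ itself is feasible and the factor
$\rho$ disappears. Parallel connections alone therefore do not affect the
logarithmic upper bound of~\cite{BFS}.

\subsection{Algorithm for edge coloring}

\begin{theorem}\label{thm:coloring}
For $1 \le h \le \Delta$, the $(\Delta,h)$-coloring problem has a deterministic
algorithm with amortized recourse
$O\bigl((\Delta/h) \cdot n^{2/h} \cdot \log^4(n\Delta)\bigr)$.
\end{theorem}

The case $\Delta=1$ is trivial, so let $\Delta \ge 2$. We use the parameters
\begin{gather*}
    k = \lfloor \log \Delta \rfloor, \qquad
    J = \lceil \log (n\Delta) \rceil, \qquad
    D = \lceil h/2 \rceil, \\
    \theta = \bigl\lceil 3 \cdot (2n)^{1/D} \bigr\rceil, \qquad
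    \lambda = \bigl\lceil 2\theta k J \Delta / D \bigr\rceil .
\end{gather*}

\paragraph{Ports and labels.}

Every node has $\Delta$ \emph{ports}. An inserted edge takes an arbitrary free
port at each endpoint and keeps these ports until it is deleted. A
\emph{state} consists of
\begin{itemize}
\item for each node, a bijection from its ports, free or not, to the
\emph{labels} $1,\dots,\Delta$, and
\item a set $P$ of \emph{parked} edges.
\end{itemize}
Each edge thus has two labels. An unparked edge is \emph{open} if they differ,
and a state is \emph{valid} if it has no open edge. In a valid state, the
labels properly color the unparked edges. The parked edges will use the $h$
remaining colors, so their degrees have to stay small. We control them with the
potential
\[
    \Phi = \sum_v \theta^{\deg_P(v)},
\]
where the sum is over all $2n$ nodes.

\paragraph{Repairing one bit.}

Fix a set $K$ of $2^k$ labels, identify them with the strings of $k$ bits, and
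fix a position $i \le k$. At each node, we pair up the ports with labels in $K$
so that the labels of a pair differ exactly in bit~$i$. We call such a pair a
\emph{twin}. To \emph{swap} a twin is to exchange its two labels. This flips
bit $i$ at both ports and changes nothing else.

Let $H$ be the set of unparked edges with both labels in~$K$. An edge of $H$ is
a \emph{defect} if its labels differ in bit~$i$.

\begin{lemma}\label{lem:round}
Suppose that there are $s$ defects, and let $L \ge 1$ be an integer. We can
park at most $s$ edges and swap at most $sL$ twins so that no defect remains
and $\Phi$ grows by a factor of at most $\exp(\theta\Delta/L)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the multigraph whose vertices are the twins, and in which each
edge of $H$ joins the two twins that contain its ports. It is bipartite and has
maximum degree at most two, so its components are paths and even cycles. We fix
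a direction on each component.

Every cycle has an even number of defects. Indeed, follow the cycle from port
to port. Bit $i$ changes inside every twin and along every defect, and nowhere
else. Both the total number of changes and the number of twins are even.

If a defect is immediately followed by $L$ edges that are not defects, we call
these $L$ edges a \emph{window}. There are at most $s$ windows, and they are
disjoint. We park one edge of each window. Suppose that these edges are chosen
uniformly and independently, and let $X_v$ of them be incident to node~$v$.
Then $X_v$ is a sum of independent indicator variables. Since $v$ has at most
$\Delta$ edges, $\E[X_v] \le \Delta/L$, and so
\[
    \E\bigl[\theta^{X_v}\bigr] \le \exp\bigl((\theta-1)\,\E[X_v]\bigr)
    \le \exp(\theta\Delta/L).
\]
By linearity of expectation, some choice increases $\Phi$ by at most this
factor. We make that choice and delete the parked edges from~$\Gamma$.

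The defects cut the remaining components into nonempty \emph{stretches} of
twins. The stretch following a defect has at most $L$ twins. If the defect had
a window, the stretch ends at the parked edge. Otherwise, it ends within $L$
twins at another defect or at the end of a path.

In each component, number the defects in the chosen direction, and swap all
twins in the stretches that follow the odd-numbered ones. Swapped and unswapped
stretches alternate. This holds on cycles too, as they have an even number of
defects. Thus every defect has exactly one swapped end, and every other edge
has none or two. No defect remains.
\end{proof}

\paragraph{Repairing a batch of edges.}

We now apply this step to every bit.

\begin{lemma}\label{lem:batch}
A state with $s$ open edges can be made valid by parking $O(ks)$ edges and
changing $O(k\lambda s)$ labels, so that $\Phi$ grows by a factor of at most
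$\exp(D/J)$.
\end{lemma}

\begin{proof}
We proceed in passes $j=1,2,\dots$, until no edge is open. Let $p = 2^k$, so
that $p \le \Delta \le 2p-1$. A uniformly random set of $p$ labels contains
both labels of a given open edge with probability
\[
    \frac{p(p-1)}{\Delta(\Delta-1)} \ge \frac{p(p-1)}{(2p-1)(2p-2)} > \frac14 .
\]
In pass $j$, we choose a set $K$ of $p$ labels that contains both labels of at
least a quarter of the open edges. We then apply Lemma~\ref{lem:round} for
$i=1,\dots,k$, with $L = j^2\lambda$.

During the pass, labels outside $K$ do not change, and labels in $K$ stay
in~$K$. Consider an edge that has both labels in $K$ and remains unparked. Step
$i$ makes its labels agree in bit $i$ and does not alter their other bits.
Consequently, no step opens an edge, and at the end of the pass no edge with
both labels in $K$ is open.

Pass $j$ therefore starts with at most $(3/4)^{j-1}s$ open edges. Every defect
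is open, so this also bounds the number of defects in each of its $k$ steps. In
total, we park at most $4ks$ edges and change at most
\[
    \sum_{j \ge 1} 2k \cdot j^2\lambda \cdot (3/4)^{j-1} s = O(k\lambda s)
\]
labels. The potential grows by a factor of at most
\[
    \exp\Bigl(\sum_{j\ge1} \frac{k\theta\Delta}{j^2\lambda}\Bigr)
    \le \exp\Bigl(\frac{2k\theta\Delta}{\lambda}\Bigr) \le \exp(D/J). \qedhere
\]
\end{proof}

\paragraph{Algorithm definition.}

Let $G_t$ be the graph after $t$ updates. The algorithm computes a valid state
$S_t$ of $G_t$ as follows.
\begin{itemize}
\item If $2^J$ divides $t$, which includes $t=0$, it colors $G_t$ with $\Delta$
colors by K\H{o}nig's theorem. The colors are the labels, free ports receive
the unused labels, and no edge is parked.
\item Otherwise, let $2^i$ be the largest power of two dividing~$t$. We call
$t-2^i$ the \emph{parent} of~$t$. The algorithm takes the labels of
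$S_{t-2^i}$, together with those of its parked edges that still exist. Only
edges inserted after time $t-2^i$ can be open, and there are at most $2^i$ of
them. It obtains $S_t$ by Lemma~\ref{lem:batch}.
\end{itemize}
In the output coloring, unparked edges are colored by their labels. An edge
parked in both $S_{t-1}$ and $S_t$ keeps its color. The other edges parked in
$S_t$ are colored greedily from $\{\Delta+1,\dots,\Delta+h\}$.

\paragraph{Bounding the recourse.}

It remains to check that the greedy step succeeds, and to count the changes.

\begin{proof}[Proof of Theorem~\ref{thm:coloring}]
Passing from $t$ to its parent clears the lowest nonzero bit of~$t$. After at
most $J$ such steps we reach a multiple of $2^J$, where $\Phi=2n$. Deleting
edges does not increase $\Phi$. By Lemma~\ref{lem:batch}, every state $S_t$
therefore satisfies
\[
    \Phi \le 2n \cdot \exp(D) \le \theta^D .
\]
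So each node has at most $D$ parked edges. A parked edge is adjacent to at most
$2D-2<h$ others, and the greedy step always finds a color.

Define the distance between two states as the number of ports whose labels
differ, plus the number of edges parked in exactly one of them. The recourse of
update $t$ is at most one plus the distance between $S_{t-1}$ and~$S_t$.

Suppose that the largest power of two dividing $t$ is $2^i<2^J$. By
Lemma~\ref{lem:batch}, the distance between $S_t$ and $S_{t-2^i}$ is
$O(2^i k\lambda)$. The chain of parents of $t-1$ reaches $t-2^i$ by steps of
sizes $1,2,\dots,2^{i-1}$. By the triangle inequality, update $t$ has recourse
$O(2^i k\lambda)$. If $2^J$ divides $t$, the recourse is at most the number of
edges, which is at most $n\Delta \le 2^J$.

At most $T/2^i$ of the times $1,\dots,T$ are divisible by~$2^i$. Summing over
$i=0,\dots,J$, we obtain amortized recourse
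\[
    O(Jk\lambda) = O\bigl(\theta k^2 J^2 \Delta/D\bigr)
    = O\bigl((\Delta/h) \cdot n^{2/h} \cdot \log^4(n\Delta)\bigr). \qedhere
\]
\end{proof}

The set $K$ and the edges to be parked can both be found in polynomial time by
the method of conditional expectations.

\subsection{Competitive ratio}

\begin{corollary}\label{cor:upper}
If $b-a \ge \log n$, the $(b,a)$-switching problem has a randomized algorithm
with competitive ratio $O(\kappa \log^5(nb))$ and a deterministic one with
ratio $O(\kappa^2 \log^4(nb))$. For arbitrary $a<b$, both bounds hold with an
additional factor $n^{4/(b-a)}$.
\end{corollary}

\begin{proof}
Let $h=\lceil (b-a)/2 \rceil$ and $\Delta=b-h$. Then $1 \le h \le \Delta$,
$\Delta/h \le 3\kappa$, and $\Delta/(\Delta-a+1) \le 2\kappa$.
Theorem~\ref{thm:coloring} gives amortized recourse
$O(\kappa \cdot n^{4/(b-a)} \log^4(nb))$. If $b-a \ge \log n$, then
$n^{4/(b-a)} \le 16$.

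With cache size $\Delta$ against cache size $a$, the randomized marking
algorithm has ratio $O(1+\log(\Delta/(\Delta-a+1)))$~\cite{FKLMSY,Young}, and
LRU has ratio $\Delta/(\Delta-a+1)$~\cite{ST}. Both claims now follow from
Theorem~\ref{thm:reduction}.
\end{proof}

\subsection{Lower bound}

We now show that the factor $\kappa$ cannot be avoided. We first prove a lower
bound for a game on Boolean variables, and then make every switch play this
game.

\paragraph{The clause game.}

A player maintains an assignment to $m$ Boolean variables. Clauses arrive one
by one, each a disjunction of four literals on distinct variables. After seeing
a clause, the player may flip variables at cost $1$ each. It then pays $1$ if
the clause is false. We say that an assignment \emph{splits} a clause if it
makes at least one literal true and at least one false.

We use the existence of probabilistically checkable proofs of proximity with
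perfect completeness, polynomial length, and a constant number of queries. The
form below is obtained by writing each local test as a constant number of
clauses, with fresh variables where needed.

\begin{theorem}[\cite{BGHSV,DR,Dinur}]\label{thm:pcpp}
There is a constant $\eta \in (0,1]$ with the following property. Let
$A \subseteq \{0,1\}^r$ be a nonempty set recognized by a Boolean circuit of
size $s \ge r$. Then there is a list $\Psi(y,\pi)$ of $s^{O(1)}$ clauses, over
$r$ variables $y$ and $s^{O(1)}$ further variables $\pi$, each with three
literals on distinct variables, such that:
\begin{itemize}
\item if $y \in A$, then some $\pi$ satisfies all clauses;
\item if the Hamming distance from $y$ to $A$ exceeds $r/32$, then every $\pi$
leaves at least an $\eta$ fraction of the clauses false.
\end{itemize}
\end{theorem}

Let $\delta = \eta/1024$.

\begin{lemma}\label{lem:game}
For every integer $w \ge 1$, there are $m=(2w)^{O(1)}$ and a random sequence of
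$wm$ clauses on $m$ variables with two properties.
\begin{enumerate}
\item In every outcome, a single assignment splits all clauses.
\item Every deterministic online player, from any initial assignment, has
expected cost at least $\delta w m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Gilbert--Varshamov bound, there is a linear code that encodes $w$ bits
into $r/2 = O(w)$ bits and has minimum distance at least $r/8$. We append $r/2$
zeros to each codeword and call the resulting map
$\Enc\colon \{0,1\}^w \to \{0,1\}^r$. For $t \le w$ and $\beta \in \{0,1\}$,
let
\[
    A_{t,\beta} = \{\Enc(z) : z_t = \beta\}.
\]
This is an affine subspace, so it has a circuit of size $r^{O(1)}$. Let
$\Psi_{t,\beta}(y,\pi_{t,\beta})$ be its list of clauses from
Theorem~\ref{thm:pcpp}.

\paragraph{Constructing the sequence.}

The game has a variable $x_0$ and the variables $\pi_{t,\beta}$ for all $t$ and
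$\beta$. Let $N$ be their total number. In addition, it has $N$ \emph{blocks}
$y^1,\dots,y^N$ of $r$ variables each. Thus $m = N+Nr \le 2Nr$, and
$m=(2w)^{O(1)}$.

Choose $z \in \{0,1\}^w$ uniformly. The sequence consists of $w$ \emph{stages}
of $m$ clauses. Given $z$, each clause of stage $t$ is generated independently
as follows. Choose a uniform block $y^i$ and a uniform clause of
$\Psi_{t,z_t}(y^i,\pi_{t,z_t})$, and add the literal~$x_0$. Then, with
probability $1/2$, negate all four literals.

\paragraph{Showing the first property.}

Set $x_0=0$ and set every block to $\Enc(z)$. For each $t$, choose
$\pi_{t,z_t}$ so that it satisfies $\Psi_{t,z_t}(\Enc(z),\cdot)$. Before the
possible negation, every generated clause has a true literal and the false
literal~$x_0$. So it is split, and negation preserves this.

\paragraph{Showing the second property.}

Fix a stage $t$ and condition on all earlier clauses. They are independent
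of~$z_t$. Let $A^*_\beta$ consist of the words of $A_{t,\beta}$ and their
bitwise complements. Distinct codewords differ in at least $r/8$ positions. A
codeword differs from the complement of any codeword in the $r/2$ appended
positions. Hence $A^*_0$ and $A^*_1$ are at distance at least $r/8$, and each
block is at distance at least $r/16$ from one of them.

With probability at least $1/2$ over $z_t$, it follows that at least half of
the player's blocks start the stage at distance at least $r/16$ from
$A^*_{z_t}$. Condition on such a value of~$z_t$. Call a block \emph{near} if
its distance from $A^*_{z_t}$ is at most $r/32$. Let $W$ be the event that, at
some moment of the stage, at least $3/4$ of the blocks are near. We distinguish
two cases.

\begin{itemize}
\item Suppose that $\Pr[W] \ge 1/2$. When $W$ occurs, at least $N/4$ blocks
have each changed in at least $r/32$ positions. This costs at least
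$Nr/128 \ge m/256$, so the expected cost of the stage is at least $m/512$.

\item Suppose that $\Pr[W] < 1/2$. Then each clause arrives, with probability
at least $1/2$, at a moment when at least a quarter of the blocks are not near.
Consider such a moment and a block $y^i$ that is not near.

If the player has $x_0=0$, we apply Theorem~\ref{thm:pcpp} to the current
values of $y^i$ and $\pi_{t,z_t}$. At least an $\eta$ fraction of the unnegated
clauses for this block are false. If the player has $x_0=1$, we apply the
theorem to the complements of these values. At least an $\eta$ fraction of the
negated clauses are then false.

At such a moment, the new clause is thus false on arrival with probability at
least $\eta/8$. A clause that is false on arrival costs at least~$1$, so the
expected cost of the stage is at least $\eta m/16$.
\end{itemize}
In both cases, the conditional expectation is at least $\eta m/512$. Each stage
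therefore has expected cost at least $\delta m$.
\end{proof}

\paragraph{Wires.}

For integers $w,\mu \ge 1$, a \emph{wire} is a path $v_0,\dots,v_{2w}$ with
$\mu$ parallel edges between consecutive nodes. The even-numbered nodes are
senders and the odd-numbered ones are receivers. The edges between $v_{j-1}$
and $v_j$ form \emph{section}~$j$.

A wire represents a variable~$x$. Given an edge coloring, a color $c$ and an
odd $j$, we say that $x$ is \emph{true at $(c,j)$} if $c$ appears in
section~$j$, and false otherwise. The \emph{terminal} of the literal $x$ is
$v_0$, and the terminal of $\neg x$ is $v_{2w}$. Both are senders.

\begin{lemma}\label{lem:wire}
Attach $\mu$ further edges to the terminal of a literal, leading to nodes
outside its wire. Consider a proper coloring of the wire and these edges with
$2\mu+g$ colors. Then all but at most $2wg$ colors $c$ have the following
property: if the literal is false at $(c,j)$ for some odd $j$, then $c$ appears
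on an attached edge.
\end{lemma}

\begin{proof}
Regard the attached edges as section $0$ if the terminal is $v_0$, and as
section $2w+1$ otherwise. The terminal and the $2w-1$ inner nodes have degree
$2\mu$, so each of them lacks exactly $g$ colors. All but at most $2wg$ colors
are therefore present at all these nodes. Such a color appears in exactly one
of any two consecutive sections. If it is absent from an odd section, it
appears in all even ones, which covers the literal~$x$. If it is present in an
odd section, it appears in all odd ones, which covers the literal $\neg x$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that the following holds for all $n$ and all
$a \le b$. If every ordered pair of distinct racks has at least $a/2$
connections, then every randomized algorithm for the $(b,a)$-switching problem
has competitive ratio at least $c_0 \cdot \min\{\kappa, n^{c_0}\} - 1$.
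\end{theorem}

\begin{proof}
Let $\mu = 3\lfloor a/6 \rfloor$ and $g = b-2\mu$. Then
$g \le b-a+5 \le 5b/\kappa$. By Lemma~\ref{lem:game}, there is a constant $d$
such that $(2w+1)m+3 \le (2w)^d$ for all $w \ge 1$. We set
\[
    w = \bigl\lfloor \min\{\delta\kappa/80,\; n^{1/d}/2\} \bigr\rfloor
\]
and prove that the ratio is at least $\delta w/24$, which implies the theorem.
We may assume $w \ge 1$. Then $g \le b/16$, so $\mu>0$. Moreover,
\begin{equation}\label{eq:slack}
    8wg \le \delta b/2 .
\end{equation}

\paragraph{Constructing the input.}

We take a wire for each of the $m$ variables, and three further receivers
called \emph{hubs}. All these nodes belong to distinct racks. The \emph{graph
of a clause} consists of all wires, together with $\mu/3$ connections from each
of the four terminals of the clause to each hub. Its maximum degree is
$2\mu \le a$.

We generate clauses in independent \emph{phases}, each distributed as in
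Lemma~\ref{lem:game}. Let $H_i$ be the graph of the $i$-th clause. A
\emph{sweep} of $H_i$ requests each of its connections once. For the $i$-th
clause, the input contains $\lceil 4nb\alpha/\ell_{\min} \rceil$ sweeps of
$H_i$, where $\ell_{\min} = \min_e \ell_e$.

\paragraph{Bounding the offline cost.}

An offline algorithm \OFF fixes two disjoint sets $Y$ and $Z$ of $\mu$ switches
each. Before a phase, it selects an assignment that splits all clauses of the
phase. For a true variable, it places the odd sections of the wire on $Y$ and
the even ones on~$Z$. For a false variable, it does the opposite. Then $Z$ is
free at the terminal of every true literal, and $Y$ is free at the terminal of
every false literal.

A clause has at most three true literals. The connections between their
terminals and the hubs thus have maximum degree $\mu$, and by K\H{o}nig's
theorem they fit on~$Z$. Likewise, those of the false literals fit on~$Y$. So
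\OFF can hold each $H_i$ without changing the wires during the phase.

Replacing the wires costs at most $4\alpha\mu wm$ per phase. Adding and later
removing the hub connections costs $8\alpha\mu$ per clause. Apart from a miss
on the very first request, \OFF pays at most
\begin{equation}\label{eq:off}
    12\alpha\mu wm \le 6\alpha b w m
\end{equation}
per phase.

\paragraph{Extracting configurations from \ALG.}

Fix the random bits of an online algorithm \ALG. Call a sweep \emph{free} if
\ALG pays nothing for its requests and for the reconfigurations that follow
them. During a free sweep of $H_i$, the configuration is constant and contains
all of~$H_i$. If the $i$-th clause has a free sweep, let $Q_i$ be the
configuration during the first one. Otherwise, let $Q_i$ be a fixed
configuration containing~$H_i$, which exists by K\H{o}nig's theorem. Let $Q_0$
be a fixed configuration containing all wires. Note that $Q_i$ depends only on
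the first $i$ clauses.

A configuration has at most $nb$ pairs. If the $i$-th clause has no free sweep,
then \ALG pays at least $4nb\alpha$ during its sweeps. This is enough for a
detour from its configuration to $Q_i$ and back. By the triangle inequality,
\begin{equation}\label{eq:virtual}
    \sum_{i \ge 1} |Q_i \,\triangle\, Q_{i-1}| \le 2\cdot\ALG(\sigma)/\alpha + nb .
\end{equation}

\paragraph{Bounding the online cost.}

For each switch $c$ and each odd $j<2w$, we define a player of the clause game.
After the $i$-th clause, this player assigns to each variable its value at
$(c,j)$ in~$Q_i$. These are $bw$ deterministic online players. By
Lemma~\ref{lem:game}, their total expected cost in a phase is at least
$bw \cdot \delta wm$.

Consider the $i$-th clause, and apply Lemma~\ref{lem:wire} to its four literals
and the coloring of $H_i$ given by~$Q_i$. At most $8wg$ switches are
exceptional for one of the literals. Let $c$ be any other switch. If the clause
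were false at $(c,j)$, then $c$ would carry four connections into three hubs,
which is impossible. So at most $8wg \cdot w$ players leave the clause false.
By~\eqref{eq:slack}, false clauses cost the players at most $\delta b w^2 m/2$
per phase. The expected number of flips per phase is therefore at least
$\delta b w^2 m/2$.

When player $(c,j)$ flips a variable, some connection in section $j$ of its
wire is added to or removed from switch~$c$. Different flips give different
pairs, so the left side of~\eqref{eq:virtual} is at least the total number of
flips. Over $p$ phases, we obtain
\[
    \E[\ALG(\sigma)] \ge p \cdot \alpha\delta b w^2 m/4 - \alpha nb/2 .
\]
This holds for every choice of the random bits of \ALG, and hence on average
over them. Comparing it with~\eqref{eq:off} and letting $p$ grow shows that the
competitive ratio is at least $\delta w/24$.
\end{proof}

The construction uses each rack only as a sender or only as a receiver. The
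lower bound therefore also holds if each switch provides an undirected matching
of the racks.

\section{Rearrangements in Clos Networks}\label{sec:clos}

A three-stage Clos network has $n$ input switches and $n$ output switches, each
serving at most $\Delta$ calls at a time. Every call is routed through one of
$\Delta+h$ middle switches, and calls that share an input or output switch need
different middle switches. Routing calls as they arrive and leave is exactly
the $(\Delta,h)$-coloring problem.

The two extremes are classical. For $h=\Delta-1$, no call ever has to be
rerouted~\cite{Clos}. For $h=0$, rerouting $O(n)$ calls per arrival
suffices~\cite{Paull}. The next theorem shows that, for $h \ge \log n$, the
better of this bound and Theorem~\ref{thm:coloring} is nearly optimal.

\begin{theorem}\label{thm:clos}
For $1 \le h \le \Delta$, there are arbitrarily long update sequences on which
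every algorithm for the $(\Delta,h)$-coloring problem, even an offline one, has
recourse $\Omega(\min\{n,\Delta/h\})$ per update. If also $h \ge \log n$, a
deterministic online algorithm matches this bound up to a factor
$O(\log^4(n\Delta))$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:coloring} and~\cite{Paull}. For
the lower bound, let $q=\Delta+h$, $\mu=\lfloor \Delta/2 \rfloor$, and
$g=q-2\mu$, so that $h \le g \le 2h$. Let
\[
    w = \bigl\lfloor \min\{q/(48g),\; (n-4)/6\} \bigr\rfloor .
\]
If $w<1$, the claimed bound is constant, and it suffices to insert and delete
one edge repeatedly.

Otherwise, build three wires and take one further receiver as a hub. To
\emph{attach} a wire is to insert $\mu$ edges between its node $v_0$ and the
hub. We cycle through the three pairs of wires, always detaching one wire and
then attaching another. One cycle takes $6\mu \le 3q$ updates.

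Fix an odd $j<2w$. For each wire $x$, let $F_x$ be the set of colors absent
from its section~$j$. Then $|F_x| = q-\mu \ge q/2$. By inclusion and exclusion,
at the start of a cycle some two wires $x,y$ satisfy $|F_x \cap F_y| \ge q/6$.

When $x$ and $y$ are both attached, no color appears twice at the hub. By
Lemma~\ref{lem:wire}, we then have $|F_x \cap F_y| \le 4wg \le q/12$. A color
leaves $F_x \cap F_y$ only when an edge in section $j$ of $x$ or $y$ receives
it. So each cycle recolors at least $q/12$ edges in these sections. Summing
over the $w$ odd values of $j$ gives recourse at least $w/36$ per update of the
cycle. After sufficiently many cycles, the updates that built the wires are
negligible.
\end{proof}

\section{Related Work}\label{sec:relwork}

Online dynamic $b$-matching was introduced by Bienkowski, Fuchssteiner,
Marcinkowski and Schmid~\cite{BFMS}, and its randomized and resource-augmented
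versions were analyzed in~\cite{BFS}. It is closely related to the connection
caching problem of Cohen, Kaplan and Zwick~\cite{CKZ}, who also run a paging
algorithm at each endpoint.

The closest work is that of Sadeh and Kaplan~\cite{SK24} on caching in
matchings. Their problem is ours without parallel connections and without the
option of using a fixed network. For $a=b$, they show that the ratio must
depend on $n$, with a randomized lower bound of $\Omega(\log n)$ that rises to
$\Omega(\log^2 n)$ for suitable~$b$. For $a<b$, their randomized upper bounds
include $\sqrt{n\kappa}$ and $\kappa^6$, up to polylogarithmic factors. Our
wires play the role of their ``roads'', which force a color to propagate over a
long distance. A wire propagates most colors even in the presence of spare
switches.

Dynamic edge coloring with $(1+\varepsilon)\Delta$ colors has mostly been
studied on simple graphs that need not be bipartite. Duan, He and
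Zhang~\cite{DHZ} achieve recourse $\varepsilon^{-2}\log^{O(1)} n$ when
$\Delta=\Omega(\varepsilon^{-2}\log^2 n)$. Multi-step Vizing chains give
$O(\Delta^7\log n)$ with $\Delta+1$ colors~\cite{Chr23} and
$O(\varepsilon^{-4}\log n)$ in general~\cite{BD}. For large $\Delta$ and an
oblivious adversary, the dependence on $n$ can be removed~\cite{BCPS,GP}.
Sharper bounds are known for large palettes~\cite{SK26} and for
forests~\cite{KNS}. Chang et al.~\cite{CHLPU} construct partial colorings whose
extension needs a number of changes at least linear in $1/\varepsilon$. Their
bound concerns one update to an adversarial coloring, so it does not bound the
amortized recourse or the competitive ratio.

Our coloring algorithm uses several known ideas. Halving a bipartite multigraph
along paths and even cycles is the Euler partition method~\cite{Gabow}, and
subpalettes whose size is a power of two appear in~\cite{GK,LPV}. Cutting long
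alternating paths at random positions is used in~\cite{DHZ}, and by Su and
Vu~\cite{SV}, who give the cut edges extra colors. The rebuilding schedule is
that of Bentley and Saxe~\cite{BS}. Christiansen~\cite{Chr24} maintains a
hierarchy of degree splittings dynamically, in which a change at one level
causes updates at the next. We avoid this by pairing ports according to their
current labels, so that a correctly colored edge stays correctly colored unless
it is parked.

The layout of the variables in Lemma~\ref{lem:game}, with many copies of a
codeword and a proof of proximity for each message bit, follows the relaxed
locally decodable codes of Ben-Sasson et al.~\cite{BGHSV}. Fleming and
Yoshida~\cite{FY} used probabilistically checkable proofs for a related
purpose, to bound the sensitivity of approximation algorithms from below.

\section{Conclusion}\label{sec:conclusion}

Charging for the assignment of links to switches changes the trade-off between
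spare hardware and online performance. With unidirectional links, parallel
connections, at least $\log n$ spare switches, and $n$ above a fixed polynomial
in $\kappa$, the randomized competitive ratio is $\kappa$ up to factors
polylogarithmic in~$nb$. In the $b$-matching abstraction it is logarithmic
in~$\kappa$.

Several cases remain open. Our lower bounds need parallel connections; without
them, the dependence on $\kappa$ may still be polylogarithmic. Our upper bound
loses a factor $n^{4/(b-a)}$ when there are very few spare switches. It also
relies on bipartiteness, so it does not cover switches that must carry both
directions of a link together. Finally, for deterministic algorithms we only
know that the dependence lies between $\kappa$ and $\kappa^2$. In the regime
above, the advantage of randomization is thus at most quadratic, up to
polylogarithmic factors, and we do not know whether it is polynomial at all.

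\end{document}
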